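\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\Maj}{\operatorname{Maj}}

\begin{document}

\title{Exact Wasserstein Robust Log-Optimal Portfolios\\ with $n+1$ Exponential Cones per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many exponential cones are needed to state the Wasserstein robust log-optimal portfolio problem exactly. For $n$ long-only assets, box support and the one-norm ground metric, the known exact formulation uses $2^n$ such cones per sample. We give an explicit exact formulation with $n+1$. Its other constraints are linear and semidefinite, its total size is polynomial in the input length, and it extends to short sales. Both counts are sharp for formulations in which the radius enters only the objective. On an instance with $2^k$ sample vertices, the least number of exponential cones is $k+1$ if semidefinite blocks are allowed, and the least number of three-dimensional cones is $2^k$ if the other constraints are linear. The construction also shows that some polytopes have polynomial-size lifts over exponential and semidefinite cones but only exponential-size semidefinite lifts.
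\end{abstract}

\section{Introduction}

An investor who knows the return distribution only through $N$ observations can guard against sampling error by maximizing the worst expected log-growth over a Wasserstein ball. Hsieh and Gan~\cite{HG} give two finite formulations of this problem for long-only portfolios of $n$ assets, box support and the $\ell_1$ ground norm. The first is exact and has up to $2^n$ sample--vertex constraints per observation. Under logarithmic utility each of them is an exponential cone. The second is a linear program of size $O(nN\eta^{-1/2})$ with error at most $\eta$.

They also prove that, for a given portfolio, only $n+1$ constraints of each sample need to be checked~\cite[Lemma~B.1]{HG}. Which ones these are depends on the order of the weights, which is unknown before the problem is solved. This suggests a question: does an exact formulation need $2^n$ exponential cones per sample, or only $n+1$? We show that either can be the answer, depending on whether semidefinite constraints are allowed.

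\subsection{Related Work and Representability Gap}

Wasserstein duality gives compact convex programs when the adversary's problem is convex or splits into a few convex pieces~\cite{MEK}. Li~\cite{Li} reaches this situation for log-optimal portfolios by placing the ball on log-returns. With simple returns, as in~\cite{HG}, the adversary minimizes a piecewise concave function. A similar exponential family of constraints occurs in robust logistic regression with categorical features, where it is handled by grouping the constraints by Hamming distance~\cite{SBHW}. In the portfolio problem all $2^n$ transport distances can differ.

Several of our tools are classical. We use the greedy description of polymatroids~\cite{Edmonds,Lovasz} and the linear programming description of submodular binary quadratic minimization~\cite{Padberg}; see~\cite{BNW} for semidefinite versions in continuous variables. Repeated squaring is a standard way to \emph{approximate} exponentials and logarithms~\cite{FSP}, and programs that mix exponential and semidefinite constraints are studied in~\cite{CS}. When the dual variables are fixed, the logarithmic sample--vertex constraints have the product form of Border's inequalities, which admit a quadratic-size linear lift~\cite{AFHHM}. The coefficients of that lift are nonlinear in the dual variables, so it does not give a jointly convex program.

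On the negative side, the factorization theorem of~\cite{GPT} has been used to show that certain sets have no lift over any finite product of small cones~\cite{Fawzi,Averkov,Saunderson}. Our set does have such a lift, and the issue is the number of factors. To our knowledge, neither a polynomial-size exact formulation nor a lower bound was known for the logarithmic model of~\cite{HG}.

\subsection{Contributions}

This paper makes three contributions. First, we construct an exact polynomial-size conic reformulation with at most $n+1$ exponential cones per sample, or $2n+1$ when short sales are allowed (Theorem~\ref{thm:main}). The construction also covers exponential utility.

Second, we prove two sharp lower bounds on one explicit instance (Theorem~\ref{thm:lower}). Our number of exponential cones cannot be reduced by adding semidefinite constraints. The number of cones in the exact formulation of~\cite{HG} cannot be reduced by adding linear constraints or by switching to power or three-dimensional second-order cones.

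Third, we show that exponential cones can shrink the semidefinite description of a polytope exponentially (Theorem~\ref{thm:polytope}). The polytopes are sections of the sample--vertex constraints, and they are also capacity regions of Gaussian multiple-access channels.

\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$ and $S^c=[k]\setminus S$, and for $d\in\R^k$ we put $d(S)=\sum_{i\in S}d_i$. A set function $Z$ on $[k]$ is \emph{modular} if $Z(S)=Z(\emptyset)+\sum_{i\in S}Z[i]$. It is stored as the vector $\vec Z=(Z(\emptyset),Z[1],\dots,Z[k])$, indexed by $0,\dots,k$. For a symmetric matrix $Q$ with these indices, let $Q(S)=\sum_{i,i'\in S\cup\{0\}}Q_{ii'}$. Operations on set functions and inequalities between them are pointwise.

\section{Preliminaries}

This section fixes the model and the meaning of an exact reformulation.

\subsection{Robust Objective and Its Dual}

Let $\mathfrak X=\{x\in\R^n:x_{\min}\le x\le x_{\max}\}$ contain the samples $\widehat x_1,\dots,\widehat x_N$, and let $\mathcal W\subset\R^n$ be a nonempty polytope of portfolios. We are given an interval $[\underline y,\overline y]$ that contains every return $\langle w,x\rangle$. On this interval the utility $U$ is concave, increasing and continuously differentiable. Let $\mathcal B_\varepsilon$ consist of the distributions on $\mathfrak X$ within order-one Wasserstein distance $\varepsilon$ of the empirical distribution, for the $\ell_1$ ground norm. The robust objective is
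\[
\phi_\varepsilon(w):=\inf_{\mathbb F\in\mathcal B_\varepsilon}\mathbb E^{\mathbb F}\bigl[U(\langle w,X\rangle)\bigr].
\]
Let $\mathcal K$ be the set of $(w,\lambda,a)\in\mathcal W\times\R_+\times\R^N$ such that, for every $j$,
\begin{equation}\label{eq:dual}
U(\langle w,x\rangle)+\lambda\|x-\widehat x_j\|_1\ge a_j\qquad\text{for all }x\in\mathfrak X.
\end{equation}
Wasserstein duality~\cite{MEK,GK} states that, for $\varepsilon>0$,
\[
\phi_\varepsilon(w)=\sup\Bigl\{-\lambda\varepsilon+\frac1N\sum_ja_j:(w,\lambda,a)\in\mathcal K\Bigr\}.
\]

Put $\omega:=\max_{w\in\mathcal W}\|w\|_\infty$, $\bar\lambda:=\omega U'(\underline y)$ and $D:=\|x_{\max}-x_{\min}\|_1$. The largest feasible $a_j$ is continuous in $\lambda$ and at least $U(\underline y)$. It is constant once $\lambda$ exceeds the Lipschitz constant $\bar\lambda$. Hence the supremum is attained in
\[
\mathcal K_0:=\{(w,\lambda,a)\in\mathcal K:\lambda\le\bar\lambda,\ a_j\ge U(\underline y)\text{ for all }j\}.
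\]

\subsection{Exact Reformulations}

\begin{definition}[Exact Reformulation]\label{def:exact}
An \emph{exact reformulation} is a convex set $\mathcal F$ of vectors $\xi=(w,\lambda,a,\xi')$, with $w\in\mathcal W$, $\lambda\ge0$ and auxiliary variables $\xi'$, such that
\[
\phi_\varepsilon(w)=\max\Bigl\{-\lambda\varepsilon+\frac1N\sum_ja_j:(w,\lambda,a,\xi')\in\mathcal F\Bigr\}
\quad\text{for all }w\in\mathcal W,\ \varepsilon>0.
\]
\end{definition}

Thus the radius enters only the objective, as in the formulations of~\cite{HG}. Any convex set whose projection lies between $\mathcal K_0$ and $\mathcal K$ is an exact reformulation. A constraint $z\ge e^u$, with $z$ and $u$ affine in $\xi$, counts as one exponential cone.

\begin{problem}[Exponential-Cone Complexity]
For $U(y)=\log(1+y)$, find the least number of exponential cones in an exact reformulation, and decide whether the total size can be polynomial.
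\end{problem}

\section{Main Results}

We first write~\eqref{eq:dual} as an inequality between set functions and give a conic system for that inequality. We then derive the reformulation, the lower bounds and the result on polytopes.

Fix a sample $j$. Its \emph{moves} are the nonzero vectors among $(x_{\min}-\widehat x_j)_ie_i$ and $(x_{\max}-\widehat x_j)_ie_i$, where $e_i$ is the $i$th unit vector. If $\mathcal W\subseteq\R^n_+$, we keep only moves of the first kind. Call the moves $g_1,\dots,g_k$, where $k=k_j$, and set
\[
d_i:=\|g_i\|_1,\qquad x^S:=\widehat x_j+\sum_{i\notin S}g_i.
\]
So $k_j\le n$ in the long-only case and $k_j\le2n$ in general. The next lemma is \cite[Proposition~3.3]{HG}, with the routine extension to short sales.

\begin{lemma}[Vertex Reduction]\label{lem:vertex}
For $w\in\mathcal W$ and $\lambda\ge0$, constraint~\eqref{eq:dual} holds if and only if
$U(\langle w,x^S\rangle)\ge a_j-\lambda d(S^c)$ for all $S\subseteq[k]$.
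\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For logarithmic utility this condition has the form $Z\ge e^L$, where $Z$ and $L$ are modular and depend affinely on $(w,\lambda,a_j)$.

\subsection{A Conic System for the Exponential Inequality}

Let $k\ge1$. Write $\Maj(Z,Q)$ for the following linear system in auxiliary variables $F_{ii'}\ge0$, indexed by distinct $i,i'\in[k]$:
\[
Z(\emptyset)=Q_{00},\qquad Z[i]=2Q_{0i}+Q_{ii}+\sum_{i'\ne i}F_{ii'},\qquad F_{ii'}+F_{i'i}=2Q_{ii'}.
\]
Summing these equations gives
\begin{equation}\label{eq:cut}
Z(S)-Q(S)=\sum_{i\in S,\ i'\notin S}F_{ii'}\ge0.
\end{equation}
Let $E$ be the matrix with ones on $[k]\times[k]$ and zeros in row and column $0$, so that $E(S)=|S|^2$.

Fix integers $p\ge0$ and $m\ge1$, and put $r:=p+m$, $M:=2^m$ and $\ell:=2^{-r}L$. The system $\mathcal E_{p,m}(Z,L)$ has auxiliary modular functions $Z_0,\dots,Z_r,\sigma$, symmetric matrices $Q_1,\dots,Q_r$, and scalars $q,u_h,z_h,\nu_{hi},c_{his}$. Here $h\in\{0,\dots,k\}$, $i\in[k]$ and $s\in\{0,1\}$. Its constraints are
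\begin{align}
&L\le0,\qquad Z\ge Z_0,\tag{E1}\label{E1}\\
&Q_t\succeq\vec Z_t\vec Z_t^{\top}\quad(t\in[r]),\qquad \Maj(Z_{t-1},Q_t)\quad(t\in[r],\ t\ne p+1),\tag{E2}\label{E2}\\
&\Maj(\sigma,qE),\qquad\Maj(Z_p-M\sigma,\ Q_{p+1}-MqE),\tag{E3}\label{E3}\\
&z_h\ge e^{u_h/2},\quad\frac1k\sum_i\nu_{hi}=1+u_h-\ell(\emptyset),\quad
\begin{pmatrix}c_{his}&z_h\\z_h&\nu_{hi}-ks\,\ell[i]\end{pmatrix}\succeq0,\tag{E4}\label{E4}\\
&\frac1k\Bigl(\sum_{i\in S}c_{hi1}+\sum_{i\notin S}c_{hi0}\Bigr)\le Z_r(S)+\sigma(S)-qh^2\qquad(|S|=h).\tag{E5}\label{E5}
\end{align}
For $\gamma\in\R^k$ we have
\[
\max_S\gamma(S)=\sum_i\gamma_i^+,\qquad
\max_{|S|=h}\gamma(S)=\min_{\tau\in\R}\Bigl\{h\tau+\sum_i(\gamma_i-\tau)^+\Bigr\}.
\]
So \eqref{E1}, and \eqref{E5} for each $h$, can be written with $O(k)$ linear constraints. By a Schur complement, each matrix inequality in~\eqref{E2} is a semidefinite block of order $k+2$.

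\begin{proposition}[Exactness of the Conic System]\label{prop:system}
Let $Z$ and $L$ be modular.
\begin{enumerate}
\item[(i)] If $\mathcal E_{p,m}(Z,L)$ is feasible, then $Z\ge e^L$.
\item[(ii)] Let $\kappa\ge1$ and $2^m\ge22k\kappa^2$. Suppose that $-2^p\le L\le0$ and that $0\le L[i]\le\kappa L[i']$ for all $i,i'$. If $Z\ge e^L$, then $\mathcal E_{p,m}(Z,L)$ is feasible.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}[Why No Error Remains]
It suffices to treat functions $Z$ that equal $e^L$ on the prefixes of some ordering. Constraint~\eqref{E4} uses one exponential cone for the prefix of size $h$ and overestimates $e^\ell$ at the other sets of that size. The error is of order $M^{-2}$ per misplaced element, and $m$ squarings magnify it to order $M^{-1}$. The squaring at level $p+1$ has spare slack for each inverted pair, and this slack does not shrink with $M$. Constraint~\eqref{E3} uses the slack to absorb the error. Both vanish on the prefixes, so a finite $M$ gives exactness.
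\end{remark}

\subsection{Exact Polynomial-Size Reformulation}

Let $\kappa\ge1$ bound the ratio $d_i/d_{i'}$ between any two moves of the same sample.

\begin{theorem}[Exact Reformulation for Logarithmic Utility]\label{thm:main}
Let $U(y)=\log(1+y)$ with $\underline y>-1$, and put
\[
R:=\log\frac{1+\overline y}{1+\underline y}+\frac{\omega D}{1+\underline y}.
\]
There is an exact reformulation in which a sample with $k\ge1$ moves contributes $k+1$ exponential cones, $2k(k+1)$ three-dimensional second-order cones,
\[
r=\lceil\log_2(1+R)\rceil+\lceil\log_2(22k\kappa^2)\rceil
\]
semidefinite blocks of order $k+2$, and $O(rk^2)$ scalar variables and linear constraints. A sample without moves contributes one exponential cone. In particular, $N(n+1)$ exponential cones suffice for long-only portfolios.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}[Exponential Utility]\label{cor:cara}
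The same holds for $U(y)=-e^{-y}$, with
$r=O\bigl(\log(2k\kappa)+\log(1+\omega D)+\overline y-\underline y\bigr)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}[Formulation Size]
For rational data, the program in Theorem~\ref{thm:main} can be written down in polynomial time. Its coefficients are rational once the constant $\log(1+\overline y)$ is moved from $a_j$ to the objective. As an example, take the unit simplex, $n=476$ and $\mathfrak X=[-0.15,0.15]^n$, as in the scaling study of~\cite{HG}. If the samples lie in $[-0.12,0.12]^n$, then $\kappa\le9$, and each sample uses $477$ exponential cones and at most $28$ blocks of order $478$. This is still far larger than the approximate linear program of~\cite{HG}. We report no experiments and make no claim about solver speed.
\end{remark}

\subsection{Sharp Lower Bounds on the Number of Cones}

For $k\ge1$, let $\mathcal I_k$ be the instance with logarithmic utility, $N=1$, $n=k+2$, $\mathcal W$ the unit simplex, $\theta:=2^{-k-2}$, and
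\[
x_{\min}=(0,\dots,0,\tfrac14),\qquad
\widehat x_1=(\theta,\theta^2,\dots,\theta^k,0,\tfrac14),\qquad
x_{\max}=(\tfrac12,\dots,\tfrac12).
\]
It has $k$ moves, of lengths $d_i=\theta^i$, and $2^k$ sample vertices.

Call a closed convex cone in $\R^3$ \emph{elementary} if it is definable, with real parameters, in the real field with exponentiation. Exponential cones and three-dimensional power and second-order cones are elementary. A second-order cone in $\R^s$ can be expressed by $s-2$ elementary cones.

\begin{theorem}[Optimal Cone Counts]\label{thm:lower}
Let
\[
\mathcal F=\{\xi\in\Sigma:A_\alpha(\xi)\in K_\alpha,\ \alpha=1,\dots,\mu\}
\]
be an exact reformulation of $\mathcal I_k$, with affine maps $A_\alpha$ and elementary cones $K_\alpha$.
\begin{enumerate}
\item[(i)] If $\Sigma$ is convex and semialgebraic, for instance a spectrahedron of any size, then $\mu\ge k+1$.
\item[(ii)] If $\Sigma$ is a polyhedron, with any number of facets, then $\mu\ge2^k$.
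\end{enumerate}
The first bound is attained by Theorem~\ref{thm:main} and the second by Lemma~\ref{lem:vertex}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Scope of the Lower Bounds]
Both bounds concern reformulations that are exact for every portfolio and every radius. They do not apply to approximations or to programs built for a single radius. The proof of~(i) works for any lengths $d_i\in(0,\frac12]$. The proof of~(ii) uses widely spread lengths and multipliers $\lambda$ near zero.
\end{remark}

\subsection{Polyhedral Sections}

The exponential cones in Theorem~\ref{thm:main} are forced by a curved transcendental boundary. They can also be essential for compactness when the set has no curved boundary. Take $U(y)=-e^{-y}$, $\widehat x_1=0$ and $x_{\min}=-d$, and fix $a_1=-1$ and $\lambda>0$. In the variables $\rho_i=w_id_i\ge0$, the sample--vertex constraints describe the polytope
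\[
\mathcal P(\lambda d):=\bigl\{\rho\in\R^k_+:\rho(S)\le\log(1+\lambda d(S))\text{ for all }S\subseteq[k]\bigr\}.
\]
Up to a constant factor, this is the capacity region of the Gaussian multiple-access channel with signal-to-noise ratios $\lambda d_i$; see~\cite{TH}.

\begin{theorem}[Exponential Cones Shorten Polytope Lifts]\label{thm:polytope}
Let $k\ge2$, $d_i=1+2^{-i}$ and $0<\lambda\le1$.
\begin{enumerate}
\item[(i)] $\mathcal P(\lambda d)$ is the projection of a set described by $k+1$ exponential cones and a linear matrix inequality of order $O(k^2\log k)$.
\item[(ii)] For all but countably many $\lambda$, if $\mathcal P(\lambda d)$ is an affine image of an affine section of the $s\times s$ positive semidefinite cone, then $s\ge2^{k/4-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for~(i) and Appendix~\ref{app:lower} for~(ii).
\end{proof}

\begin{remark}[Relation to Generic Lower Bounds]
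Part~(ii) uses the transcendence-degree count of~\cite{FRT,GRT}, so it relies on the polytope having transcendental data. The new point is that a polytope to which this count applies can have a small lift over standard cones. We know of no earlier separation of this kind.
\end{remark}

\section{Conclusion}

The Wasserstein robust log-optimal portfolio problem on a box has an exact conic formulation of polynomial size, with one exponential cone for each prefix in the separation lemma of~\cite{HG}. That number of exponential cones is necessary. With only linear constraints and elementary cones, the full sample--vertex count can be necessary. Our number of semidefinite blocks grows with $\log\kappa$, and it remains open whether the size can be bounded by a polynomial in $n$ and $N$ alone.

\appendix

\section{Technical Proofs for the Reformulations}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:vertex}]
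Each $x^S$ lies in $\mathfrak X$, including when both moves of a coordinate are made, and $\|x^S-\widehat x_j\|_1\le d(S^c)$. This proves necessity.

Conversely, the coordinate hyperplanes through $\widehat x_j$ cut $\mathfrak X$ into boxes. On each of them the left side of~\eqref{eq:dual} is concave, so it is minimized at a vertex. Such a vertex makes at most one move per coordinate, so it is some $x^S$ with $\|x^S-\widehat x_j\|_1=d(S^c)$. If $w\ge0$, undoing an upward move increases neither term of~\eqref{eq:dual}, so upward moves can be omitted.
\end{proof}

An ordering $\pi$ of $[k]$ has prefixes $\emptyset=T_0\subset T_1\subset\dots\subset T_k=[k]$. For a set function $f$, let $I_\pi f$ be the modular function that agrees with $f$ on these prefixes. The map $I_\pi$ is linear and fixes modular functions. Let $\Inv_\pi(S)$ be the set of pairs $(i,i')$ such that $i\in S$, $i'\notin S$ and $i'$ precedes $i$. The following facts are standard~\cite{Edmonds,Lovasz,Padberg}.

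\begin{lemma}[Prefix Interpolation]\label{lem:chain}
\leavevmode
\begin{enumerate}
\item[(a)] A modular function $Z\ge f$ majorizes a convex combination of the functions $I_\pi f$.
\item[(b)] If $f=\psi\circ L$, where $\psi$ is convex and $L$ is modular with all $L[i]\ge0$, then $I_\pi f\ge f$.
\item[(c)] If $Q_{ii'}\ge0$ for distinct $i,i'\in[k]$, then $\Maj(I_\pi Q,Q)$ is feasible and
\[
I_\pi Q(S)-Q(S)=2\sum_{(i,i')\in\Inv_\pi(S)}Q_{ii'}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend modular functions affinely to $[0,1]^k$. A point $x$ of the cube is a convex combination of the prefix indicators of an ordering $\pi$ that sorts its coordinates decreasingly. For that ordering, $I_\pi f(x)\le Z(x)$. Thus $\max_x\min_\pi(I_\pi f-Z)(x)\le0$, and the minimax theorem gives the convex combination.

(b) Add the elements of $S$ one at a time in the order $\pi$. By convexity, adding $i$ raises $f$ by at most $(I_\pi f)[i]$.

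(c) Let $F_{ii'}=2Q_{ii'}$ if $i'$ precedes $i$, and $F_{ii'}=0$ otherwise. Define $Z$ by the equations of $\Maj(Z,Q)$. The sum in~\eqref{eq:cut} is then the stated sum over inversions. It vanishes on prefixes, so $Z=I_\pi Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:system}]
Write $\Delta(S):=\sigma(S)-q|S|^2$, and let $W_h(S)$ be the left side of~\eqref{E5}.

\emph{Part (i).} The inequality $Q_t\succeq\vec Z_t\vec Z_t^\top$ gives $Q_t(S)\ge Z_t(S)^2$. Hence \eqref{eq:cut}, \eqref{E2} and~\eqref{E3} imply
\begin{equation}\label{eq:tower}
\Delta\ge0,\qquad Z_p\ge Z_{p+1}^2+M\Delta,\qquad Z_{t-1}\ge Z_t^2\quad(t\in[r]).
\end{equation}
Fix $S$. Let $h=|S|$, and let $s_i$ be $1$ for $i\in S$ and $0$ otherwise. Since $z_h>0$, \eqref{E4} makes the numbers $\nu_{hi}-ks_i\ell[i]$ positive, and their mean is $1+u_h-\ell(S)$. Convexity of $1/x$ and the bound $1+x\le e^x$ give
\[
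W_h(S)\ge\frac1k\sum_i\frac{z_h^2}{\nu_{hi}-ks_i\ell[i]}
\ge\frac{e^{u_h}}{1+u_h-\ell(S)}\ge e^{\ell(S)}.
\]
Put $x:=e^{\ell(S)}$ and $x':=\min\{x,|Z_r(S)|\}$. By \eqref{E1} and~\eqref{E5}, we have $0\le x'\le x\le1$ and $x-x'\le\Delta(S)$. The $M$th power is $M$-Lipschitz on $[0,1]$, so~\eqref{eq:tower} yields
\[
x^M\le Z_r(S)^M+M\Delta(S)\le Z_{p+1}(S)^2+M\Delta(S)\le Z_p(S).
\]
The remaining $p$ squarings give $Z(S)\ge Z_0(S)\ge x^{M2^p}=e^{L(S)}$.

\emph{Part (ii).} The system is convex, and $Z$ appears only in $Z\ge Z_0$. By Lemma~\ref{lem:chain}(a), we may therefore assume $Z=I_\pi e^L$ for some $\pi$. Let $\delta:=\max_i\ell[i]$. The hypotheses give
\[
-1/M\le\ell\le0,\qquad\delta/\kappa\le\ell[i]\le\delta\le1/M.
\]
Choose
\[
Z_t:=I_\pi\exp(2^{-t}L),\qquad Q_t:=\vec Z_t\vec Z_t^\top,\qquad q:=2k\delta^2,\qquad\sigma:=qI_\pi E.
\]
All increments $Z_t[i]$ are nonnegative. Moreover $Z_{t-1}=I_\pi Q_t$, because the two sides agree on prefixes. So \eqref{E1} holds, and Lemma~\ref{lem:chain}(c) gives \eqref{E2} and the first half of~\eqref{E3}. It also gives $\Delta(S)=2q|\Inv_\pi(S)|$.

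The exponent at level $p+1$ is $M\ell/2\ge-\frac12$. Hence $Z_{p+1}[i]\ge e^{-1/2}M\delta/(2\kappa)$. Since $M\ge22k\kappa^2\ge8ek\kappa^2$,
\[
(Q_{p+1})_{ii'}\ge\frac{M^2\delta^2}{4e\kappa^2}\ge2Mk\delta^2=Mq\qquad(i,i'\in[k]).
\]
As $Z_p-M\sigma=I_\pi(Q_{p+1}-MqE)$, Lemma~\ref{lem:chain}(c) gives the second half of~\eqref{E3}.

Now fix $h$, and let $\tau_i$ be $1$ for $i\in T_h$ and $0$ otherwise. Put $x_{is}:=k(s-\tau_i)\ell[i]$, so that $|x_{is}|\le k/M\le\frac12$. The choice
\[
u_h:=\ell(T_h),\qquad z_h:=e^{u_h/2},\qquad\nu_{hi}:=1+k\tau_i\ell[i],\qquad c_{his}:=\frac{e^{u_h}}{1-x_{is}}
\]
satisfies~\eqref{E4}. Let $|S|=h$. Using $e^{u_h}\le1$ and $1/(1-x)\le1+x+2x^2$ for $x\le\frac12$, we obtain
\begin{equation}\label{eq:error}
W_h(S)\le e^{u_h}\bigl(1+\ell(S)-u_h\bigr)+q\,|S\triangle T_h|.
\end{equation}
By convexity of the exponential, $Z_r[i]\ge e^{u_h}\ell[i]$ for $i\notin T_h$ and $Z_r[i]\le e^{u_h}\ell[i]$ for $i\in T_h$. Since $Z_r(T_h)=e^{u_h}$, the first term on the right of~\eqref{eq:error} is at most $Z_r(S)$.

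For the second term, let $b:=|S\setminus T_h|=|T_h\setminus S|$. Every pair in $(S\setminus T_h)\times(T_h\setminus S)$ is an inversion. Therefore
\[
q\,|S\triangle T_h|=2qb\le2qb^2\le\Delta(S),
\]
which proves~\eqref{E5}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a sample without moves, impose $1+\langle w,\widehat x_j\rangle\ge e^{a_j}$. For any other sample, set
\[
Z(S):=\frac{1+\langle w,x^S\rangle}{1+\overline y},\qquad L(S):=a_j-\log(1+\overline y)-\lambda d(S^c),
\]
and impose $\mathcal E_{p,m}(Z,L)$ with $p=\lceil\log_2(1+R)\rceil$ and $m=\lceil\log_2(22k\kappa^2)\rceil$. Add $w\in\mathcal W$ and $\lambda\ge0$.

By Lemma~\ref{lem:vertex} and Proposition~\ref{prop:system}(i), the projection of the resulting set lies in $\mathcal K$. At a point of $\mathcal K_0$ we have $e^L\le Z\le1$ and $L[i]=\lambda d_i$. We also have $L\ge-R$, because $d([k])\le D$. So Proposition~\ref{prop:system}(ii) shows that the projection contains $\mathcal K_0$. The counts are read off from \eqref{E1}--\eqref{E5}.
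\end{proof}

The next lemma treats the case where the increments of $Z$ are comparable and those of the exponent are arbitrary.

\begin{lemma}[Raising the Exponent]\label{lem:raise}
Let $Z$ and $L'$ be modular, with $0<\zeta\le Z\le1$ and $0\le Z[i]\le\kappa Z[i']$ for all $i,i'$, where $\kappa\ge1$. Let $2^p\ge\log(1/\zeta)$ and $2^m\ge22k(\kappa/\zeta)^2$. If $Z\ge e^{L'}$, then $\mathcal E_{p,m}(Z,L)$ is feasible for some modular $L\ge L'$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:chain}(a) to $-L'\ge-\log Z$. This gives a convex combination $L$ of the functions $I_\pi\log Z$ with $L\ge L'$. Lemma~\ref{lem:chain}(b) gives $L\le\log Z\le0$. The derivative of the logarithm lies in $[1,1/\zeta]$ on $[\zeta,1]$, so $Z[i]\le L[i]\le Z[i]/\zeta$. Finally, $L\ge L(\emptyset)\ge\log\zeta$. Proposition~\ref{prop:system}(ii) now applies with ratio $\kappa/\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cara}]
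Put $C:=e^{-\underline y}(1+\omega D)$. After replacing $S$ by $S^c$, the condition of Lemma~\ref{lem:vertex} reads $Z\ge e^{L'}$, where
\[
Z(S):=\frac{\lambda d(S)-a_j}{C},\qquad L'(S):=-\langle w,x^{S^c}\rangle-\log C.
\]
Introduce a modular variable $L$ and impose $L\ge L'$ and $\mathcal E_{p,m}(Z,L)$. These constraints imply $Z\ge e^{L'}$ by Proposition~\ref{prop:system}(i). On $\mathcal K_0$ we have $e^{-\overline y}\le-a_j\le e^{-\underline y}$ and $\lambda\le\omega e^{-\underline y}$. So Lemma~\ref{lem:raise} applies with $\zeta=e^{-\overline y}/C$, and the least admissible $p$ and $m$ give the stated $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytope}(i)]
Let $\zeta:=1/(1+\lambda d([k]))$, so that $\zeta\ge1/(k+2)$. Put $Z(S):=\zeta(1+\lambda d(S))$ and $L'(S):=\rho(S)+\log\zeta$. By Proposition~\ref{prop:system}(i) and Lemma~\ref{lem:raise} with $\kappa=2$, the constraints $\rho\ge0$, $L\ge L'$ and $\mathcal E_{p,m}(Z,L)$ project onto $\mathcal P(\lambda d)$ for some $p,m=O(\log k)$. All constraints other than the exponential cones combine into one block-diagonal matrix inequality of order $O(k^2\log k)$.
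\end{proof}

\section{Technical Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define the following affine functions of $\xi$:
\[
Y(S):=1+\frac{w_n}4+\sum_{i\in S}w_id_i,\qquad L(S):=a_1-\lambda d(S^c),
\]
\[
f_{S,t}:=Y(S)-e^t\bigl(1+L(S)-t\bigr)\qquad(t\in\R).
\]

\emph{Step 1: Valid inequalities and test points.}
For $\varepsilon>d(S^c)$, the point mass at $x^S$ lies in $\mathcal B_\varepsilon$. Hence $a_1-\lambda\varepsilon\le\log Y(S)$ on $\mathcal F$. Letting $\varepsilon$ decrease to $d(S^c)$ gives $Y\ge e^L$ on $\mathcal F$, and so $f_{S,t}\ge0$ on $\mathcal F$.

Take an ordering $\pi$, a number $b\in(0,\log\frac54)$ and $\lambda>0$. Prescribe
\[
L(S)=b+\lambda d(S),\qquad Y=I_\pi e^L.
\]
This determines $a_1$, $w_n=4(e^b-1)\in(0,1)$ and $w_i=Y[i]/d_i=O(\lambda)$ for $i\le k$. Let $w_{k+1}$ be the remaining weight. Then $w\in\mathcal W$ for small $\lambda$, locally uniformly in $b$. By Lemma~\ref{lem:chain}(b), this \emph{test point} lies in $\mathcal K$.

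Every test point lifts to $\mathcal F$. Indeed, for $\varepsilon=d([k])/2$ the objective equals $\frac12(L(\emptyset)+L([k]))$. Hence $\phi_\varepsilon(w)\ge\frac12(\log Y(\emptyset)+\log Y([k]))$. A maximizer in Definition~\ref{def:exact} satisfies $L\le\log Y$, so it has equality at $\emptyset$ and at $[k]$. These two equations force the prescribed $\lambda$ and $a_1$.

\emph{Step 2: Smooth certificates.}
We use dual certificates as in~\cite{GPT}. Let $\xi^\circ$ lie in the relative interior of $\mathcal F$. If $A_\alpha(\xi^\circ)$ is not interior to $K_\alpha$, then a plane supporting $K_\alpha$ at that point contains $A_\alpha(\mathcal F)$. Its intersection with $K_\alpha$ is a closed convex cone of dimension at most two, hence polyhedral. That constraint can be absorbed into $\Sigma$, which only lowers $\mu$. So we may assume that every $A_\alpha(\xi^\circ)$ is interior.

Lagrangian duality under Slater's condition~\cite[Section~8.3]{Luenberger} now gives vectors $B_\alpha(S,t)$ in the dual cones $K_\alpha^*$ with
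\begin{equation}\label{eq:cert}
f_{S,t}(\xi)\ge\sum_\alpha\langle A_\alpha(\xi),B_\alpha(S,t)\rangle\qquad(\xi\in\Sigma).
\end{equation}
In case~(ii), let $\Sigma$ be given by affine inequalities $\chi_l\ge0$, including $1\ge0$. By Farkas' lemma, the difference between the two sides of~\eqref{eq:cert} equals $\sum_l\beta_l(S,t)\chi_l(\xi)$ with $\beta_l(S,t)\ge0$.

The real exponential field is o-minimal~\cite{Wilkie}. Therefore a definable family of nonempty sets has a definable selection, and a definable function of one variable is $C^2$ outside a finite set~\cite[Chapters~6 and~7]{vdD}. So we may take all $B_\alpha(S,\cdot)$ and $\beta_l(S,\cdot)$ to be $C^2$ on an open interval $J\subset(0,\log\frac54)$. Shrink $J$ so that each $\beta_l(S,\cdot)$ is identically zero or everywhere positive. Shrink it further so that, for each $B=B_\alpha(S,\cdot)$, the ranks of $(B)$, $(B,\dot B)$ and $(B,\dot B,\ddot B)$ are constant. Dots denote derivatives in $t$.

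Call $\alpha$ \emph{curved at $S$} if $B,\dot B,\ddot B$ are linearly independent, and \emph{flat at $S$} otherwise.
\begin{itemize}
\item In the flat case, the span of $B(t)$ and $\dot B(t)$ does not depend on $t$. This is clear if $B\equiv0$ or if $\dot B$ is everywhere parallel to $B$. Otherwise the normal $B\times\dot B$ is nonzero and parallel to its own derivative $B\times\ddot B$, so its direction is fixed.
\item In the curved case, let $\mathcal N_\alpha(S,t)$ be the line orthogonal to $B(t)$ and $\dot B(t)$. It is continuous in $t$. It is constant on no subinterval, since otherwise $B$ would stay in a plane there.
\end{itemize}

Suppose that $\xi\in\mathcal F$ satisfies $L(S)=v\in J$ and $Y(S)=e^v$. Then $f_{S,v}(\xi)=0$. By~\eqref{eq:cert}, each nonnegative function $t\mapsto\langle A_\alpha(\xi),B_\alpha(S,t)\rangle$ vanishes at $v$, and so does its derivative. Hence
\begin{equation}\label{eq:tight}
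\begin{cases}
\langle A_\alpha(\xi),B_\alpha(S,t)\rangle=0\text{ for all }t\in J,&\text{if $\alpha$ is flat at $S$},\\
A_\alpha(\xi)\in\mathcal N_\alpha(S,v),&\text{if $\alpha$ is curved at $S$}.
\end{cases}
\end{equation}

\emph{Step 3: Proof of (i).}
Suppose $\mu\le k$, and fix an ordering $\pi$. Its $k+1$ prefixes cannot each have a cone that is curved at that prefix and at no other. So there is a prefix $T$ such that every cone curved at $T$ is also curved at another prefix.

Let $\Omega$ be a nonempty open set of parameters $(b,\lambda)$ of test points for which all values of $L$ lie in $J$. Suppose that $\alpha$ is curved at $T$ and at a prefix $T'\ne T$. Since $d(T)\ne d(T')$, the numbers $L(T)$ and $L(T')$ are independent coordinates on $\Omega$. Hence the equation
\[
\mathcal N_\alpha(T,L(T))=\mathcal N_\alpha(T',L(T'))
\]
holds only on a closed nowhere dense subset of $\Omega$. Off that subset, \eqref{eq:tight} forces $A_\alpha(\xi)=0$ for every lift $\xi$ of the test point.

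Thus, for $(b,\lambda)$ in a nonempty open set, the lifts lie in
\[
\Sigma':=\{\xi\in\Sigma:\langle A_\alpha(\xi),B_\alpha(T,t)\rangle=0\text{ for all }\alpha\text{ and all }t\in J\}.
\]
This is an affine section of $\Sigma$, so it is semialgebraic. By~\eqref{eq:cert}, $f_{T,t}\ge0$ on $\Sigma'$ for $t\in J$. Taking $t=v$ and using the test points, we get
\[
\min\{Y(T):\xi\in\Sigma',\ L(T)=v\}=e^v
\]
for all $v$ in some open interval. The left side is semialgebraic in $v$ by the Tarski--Seidenberg theorem, and the right side is not. This contradiction proves~(i).

\emph{Step 4: Proof of (ii).}
We construct a nonsingular $2^k\times2^k$ matrix of rank at most $\mu$. Fix $v\in J$. For $T\subseteq[k]$, let $\pi_T$ list $T$ in increasing order and then $T^c$ in decreasing order. Let $\xi_\lambda$ lift the test point with ordering $\pi_T$ and $b=v-\lambda d(T)$. Then $L(T)=v$ and $Y(T)=e^v$, so
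\[
f_{T,t}(\xi_\lambda)=e^v-e^t(1+v-t).
\]
Each term $\beta_l(T,t)\chi_l(\xi_\lambda)$ vanishes at $t=v$, and hence on all of $J$. The flat terms vanish by~\eqref{eq:tight}. Differentiating the certificate identity twice at $t=v$ gives
\[
\sum_{\alpha\text{ curved at }T}\langle A_\alpha(\xi_\lambda),\ddot B_\alpha(T,v)\rangle=e^v.
\]
Each summand is nonnegative, being a second derivative at a minimum.

For $\alpha$ curved at $T$, the vector $A_\alpha(\xi_\lambda)$ lies on the fixed line $\mathcal N_\alpha(T,v)$, which is not orthogonal to $\ddot B_\alpha(T,v)$. These vectors are therefore bounded. Pass to a sequence $\lambda\to0$ along which they converge, and call the limits $C_\alpha(T)$. Put $C_\alpha(T):=0$ if $\alpha$ is flat at $T$. A nonzero $C_\alpha(T)$ equals $A_\alpha(\xi_\lambda)$ times a scalar tending to one, so it lies in $K_\alpha$. Dropping the other terms of~\eqref{eq:cert}, which are nonnegative, we obtain
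\begin{equation}\label{eq:limit}
0\le\sum_\alpha\langle C_\alpha(T),B_\alpha(S,t)\rangle\le(1+o(1))\,f_{S,t}(\xi_\lambda)
\end{equation}
for all $S$ and $t\in J$, where the $o(1)$ does not depend on $S$ or $t$.

First take $t=v$. The right side of~\eqref{eq:limit} tends to zero. So each nonnegative function $t\mapsto\langle C_\alpha(T),B_\alpha(S,t)\rangle$ vanishes at $v$, and
\begin{equation}\label{eq:orth}
C_\alpha(T)\perp B_\alpha(S,v),\ \dot B_\alpha(S,v)\qquad\text{for all }\alpha,S,T.
\end{equation}
Define the matrix
\[
G_{TS}:=e^{-v}\sum_\alpha\langle C_\alpha(T),\ddot B_\alpha(S,v)\rangle.
\]
Its diagonal entries equal one. If $\alpha$ is curved at some $S_0$, then~\eqref{eq:orth} puts all the vectors $C_\alpha(T)$ on the single line $\mathcal N_\alpha(S_0,v)$. Otherwise they are all zero. So each $\alpha$ contributes a matrix of rank at most one, and $\operatorname{rank}G\le\mu$.

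Next fix $S\ne T$. Put $X:=d(S)-d(T)$ and take $t=L(S)=v+\lambda X$ in~\eqref{eq:limit}. By~\eqref{eq:orth}, the middle term equals $\frac12\lambda^2X^2e^vG_{TS}+o(\lambda^2)$. Expanding $e^L$ to second order in $\lambda$ and applying Lemma~\ref{lem:chain}(c) gives
\[
f_{S,t}(\xi_\lambda)=(I_{\pi_T}e^L)(S)-e^{L(S)}
=\lambda^2e^v\sum_{(i,i')\in\Inv_{\pi_T}(S)}d_id_{i'}+O(\lambda^3).
\]
Letting $\lambda\to0$, we conclude that
\begin{equation}\label{eq:offdiag}
0\le X^2G_{TS}\le2\sum_{(i,i')\in\Inv_{\pi_T}(S)}d_id_{i'}.
\end{equation}

Let $i_0:=\min(S\triangle T)$. An index $i<i_0$ in $T$ lies in $S$, as do all its predecessors in $\pi_T$. An index $i<i_0$ outside $T$ lies outside $S$, as do all its successors. So no inversion involves an index below $i_0$. Since $\theta\le\frac18$,
\[
\sum_{(i,i')\in\Inv_{\pi_T}(S)}d_id_{i'}\le\frac{\theta^{2i_0+1}}{(1-\theta)(1-\theta^2)}\le\frac65\theta^{2i_0+1},
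\qquad
|X|\ge\theta^{i_0}\Bigl(1-\frac\theta{1-\theta}\Bigr)\ge\frac67\theta^{i_0}.
\]
Now~\eqref{eq:offdiag} gives $0\le G_{TS}\le4\theta=2^{-k}$. Hence $G$ is strictly diagonally dominant, and $\mu\ge\operatorname{rank}G=2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytope}(ii)]
For $S\ne\emptyset$, put $\varphi_S(\lambda):=\log(1+\lambda d(S))$. The numbers $d(S)$ are distinct and positive. Analytic continuation around $-1/d(S)$ therefore adds $2\pi\sqrt{-1}$ to $\varphi_S$ and leaves the other functions unchanged. A polynomial relation among the $\varphi_S$ would thus vanish on a translate of $(2\pi\sqrt{-1}\,\mathbb Z)^{2^k-1}$, so it must be the zero polynomial.

Consequently, each nonzero rational polynomial in the $\varphi_S$ is a nonzero analytic function of $\lambda>0$ and has at most countably many zeros. For all but countably many $\lambda$, the $2^k-1$ numbers $\varphi_S(\lambda)$ are then algebraically independent over $\mathbb Q$. Fix such a $\lambda$.

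By Lemma~\ref{lem:chain}(b), the increments of $I_\pi\log(1+\lambda d(\cdot))$ form a point of $\mathcal P(\lambda d)$. Choosing $\pi$ with $S$ as a prefix shows that
\[
\max\{\rho(S):\rho\in\mathcal P(\lambda d)\}=\varphi_S(\lambda).
\]
Suppose that there is a semidefinite lift of order $s$, and let $\nu:=s(s+1)/2$. The polytope is full-dimensional, so $k\le\nu$. The affine section and the affine map are specified by at most $(\nu+k)(\nu+1)\le4s^4$ real numbers. By the Tarski--Seidenberg theorem, each of the maxima above is algebraic over the field that these numbers generate. Comparing transcendence degrees gives $2^k-1\le4s^4$, and hence $s\ge2^{k/4-1}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AFHHM} S.~Alaei, H.~Fu, N.~Haghpanah, J.~Hartline and A.~Malekian (2012). Bayesian optimal auctions via multi- to single-agent reduction. \emph{ACM Conference on Electronic Commerce}.

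\bibitem{Averkov} G.~Averkov (2019). Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3, 128--151.

\bibitem{BNW} S.~Burer, K.~Natarajan and R.~Willemsen (2026). On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996.

\bibitem{CS} V.~Chandrasekaran and P.~Shah (2013). Conic geometric programming. arXiv:1310.0899.

\bibitem{vdD} L.~van den Dries (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem{Edmonds} J.~Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87.

\bibitem{Fawzi} H.~Fawzi (2019). On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.} 175, 109--118.

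\bibitem{FSP} H.~Fawzi, J.~Saunderson and P.~A.~Parrilo (2019). Semidefinite approximations of the matrix logarithm. \emph{Found. Comput. Math.} 19, 259--296.

\bibitem{FRT} S.~Fiorini, T.~Rothvo\ss{} and H.~R.~Tiwary (2012). Extended formulations for polygons. \emph{Discrete Comput. Geom.} 48, 658--668.

\bibitem{GK} R.~Gao and A.~Kleywegt (2023). Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.} 48, 603--655.

\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas (2013). Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 248--264.

\bibitem{GRT} J.~Gouveia, R.~Z.~Robinson and R.~R.~Thomas (2015). Worst-case results for positive semidefinite rank. \emph{Math. Program.} 153, 201--212.

\bibitem{HG} C.-H.~Hsieh and R.~Gan (2026). Certified high-dimensional Wasserstein robust portfolio optimization. arXiv:2608.07032.

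\bibitem{Li} J.~Y.-M.~Li (2023). Wasserstein-Kelly portfolios: A robust data-driven solution to optimize portfolio growth. arXiv:2302.13979.

\bibitem{Lovasz} L.~Lov\'asz (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 235--257.

\bibitem{Luenberger} D.~G.~Luenberger (1969). \emph{Optimization by Vector Space Methods}. Wiley.

\bibitem{MEK} P.~Mohajerin Esfahani and D.~Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. \emph{Math. Program.} 171, 115--166.

\bibitem{Padberg} M.~Padberg (1989). The Boolean quadric polytope: Some characteristics, facets and relatives. \emph{Math. Program.} 45, 139--172.

\bibitem{Saunderson} J.~Saunderson (2019). Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.

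\bibitem{SBHW} A.~Selvi, M.~R.~Belbasi, M.~Haugh and W.~Wiesemann (2022). Wasserstein logistic regression with mixed features. \emph{Advances in Neural Information Processing Systems} 35.

\bibitem{TH} D.~N.~C.~Tse and S.~V.~Hanly (1998). Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities. \emph{IEEE Trans. Inform. Theory} 44, 2796--2815.

\bibitem{Wilkie} A.~J.~Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.

\end{thebibliography}

\end{document}
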